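# A Short Convergence Proof for Distributed Learning With Sparsified Gradient Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uplink communication is often the main cost of distributed learning. Chen, Blum, Takáč and Sadler reduce this cost with gradient descent with sparsification and error correction (GD-SEC), and their main theorem gives an explicit linear rate for strongly convex objectives. In this paper, we give a simpler proof of that theorem, for all of their parameter choices and with the same contraction factor. The idea is to treat the leading penalty in their Lyapunov function as extra curvature. One completed square and one Cauchy–Schwarz inequality then give the required decrease. The argument needs no estimate of the new step length, no auxiliary Young parameters and no sign condition. We also shorten the convex analysis and improve its rate to $o(1/k)$. Finally, the restrictions on the step size $\alpha$ and threshold $\xi$ reduce to $\alpha(L+4\xi)<2$, where $L$ is the smoothness constant, and an example shows that the constant $4$ cannot be lowered.

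## I. Introduction

Large learning tasks are commonly divided among workers that hold the data and report to a central server. With $M$ workers, the task takes the form

$$
\min_{\theta\in\mathbb R^d} f(\theta),\qquad f(\theta):=\sum_{m=1}^M f_m(\theta), \tag{1}
$$

where only worker $m$ has access to $f_m$. Gradient descent (GD) requires $d$ numbers from every worker in every round. In the GD-SEC method of Chen, Blum, Takáč and Sadler [1], a worker withholds each coordinate of its message that is small compared with the latest change in $\theta$, and carries it over to the next round.

The main result of [1], their Theorem 1, states that a certain Lyapunov function contracts by an explicit factor at every iteration when $f$ is strongly convex. Their Theorems 2 and 3 give $\mathcal O(1/k)$ rates for convex and nonconvex objectives. Our goal is to prove these results more simply, with no loss in the constants or in the range of parameters.

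### A. Related Work

The closest work is [1], and we know of no later proof of its theorems. Its argument follows the analysis of lazily aggregated gradients in [2]. It begins with a descent lemma for $f$, obtained by completing a square at the algorithm's step size $\alpha$. This leaves a multiple of $\|\theta^{k+1}-\theta^k\|^2$ in the Lyapunov difference. The multiple is assumed nonnegative, and the step is expanded again and bounded by Young's inequality. A second Young inequality separates two sparsification errors. The outcome is four conditions involving two auxiliary parameters.

Richtárik et al. [3] simplified the theory of lazy aggregation by means of three point compressors. Their analysis uses a different Lyapunov function and step sizes at most $1/L$, so it does not give the theorem of [1], which allows step sizes arbitrarily close to $2/L$. Tight Lyapunov analyses of other error feedback methods appear in [4], [5]. Lyapunov functions containing past step lengths are also used for inertial and delayed gradient methods [6], [7].

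The individual tools used here are standard. Completing the square at the reciprocal of the curvature is the usual estimate for inexact gradient steps of size $1/L$; see Friedlander and Schmidt [8]. Subtracting the stored error from the iterate is the virtual iterate device of [9], [10]. Deducing an $o(1/k)$ rate from monotonicity and summability follows [11], [12], and [2] obtains such a rate in its nonconvex case.

### B. Contributions, Notation and Paper Organization

We keep the Lyapunov function of [1], since it is part of the statement to be proved. Its term $\beta_1\|\theta^{k+1}-\theta^k\|^2$ raises the curvature of the quadratic upper bound on $f$ from $L$ to $L+2\beta_1$. We therefore compare the update with a gradient step of size $1/(L+2\beta_1)$, whatever step size the algorithm uses. No step-length term is left over, so the stage of the earlier proof that estimates it disappears, together with its sign condition. One inequality replaces the four conditions. The constants of [1] satisfy it with equality, and other solutions can give a better rate.

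In the convex case, one telescoping sum replaces the product bound [1, Lemma 3], the boundedness argument and the recursion for reciprocals. Coercivity is not needed. No result of [1] is used in any of our proofs.

We write $\|\cdot\|$ for the Euclidean norm and $[x]_i$ for coordinate $i$ of $x$. Along the iterates,

$$
g^k:=\nabla f(\theta^k),\qquad \delta_k:=\|\theta^k-\theta^{k-1}\|,\qquad F_k:=f(\theta^k)-f(\theta^*),
$$

where $\theta^*$ is a minimizer of $f$.

Section II recalls the algorithm, Section III states the results, Section IV works through two examples, and Section V concludes. The proofs are in the appendices. The main theorem needs only Appendices A–C.

## II. Algorithm Description

### A. Implementation of GD-SEC

The parameters are $\alpha>0$, $\beta\in(0,1]$ and thresholds $\xi_1,\dots,\xi_d>0$, and we put $\xi:=\max_i\xi_i$. The points $\theta^0,\theta^1$ and the worker states $h_m^1$ are arbitrary. The errors start at $e_m^1=0$, and the server state starts at $h^1=\sum_m h_m^1$.

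In round $k\ge1$, worker $m$ forms $\Delta_m^k:=\nabla f_m(\theta^k)-h_m^k+e_m^k$. It sends the vector $\hat\Delta_m^k$ obtained from $\Delta_m^k$ by zeroing every coordinate $i$ for which

$$
\big|[\Delta_m^k]_i\big|\le\frac{\xi_i}{M}\big|[\theta^k-\theta^{k-1}]_i\big|. \tag{2}
$$

With $\hat\Delta^k:=\sum_m\hat\Delta_m^k$, the workers and the server then set

$$
\begin{aligned}
e_m^{k+1}&=\Delta_m^k-\hat\Delta_m^k, &\qquad h_m^{k+1}&=h_m^k+\beta\hat\Delta_m^k,\\
\theta^{k+1}&=\theta^k-\alpha(h^k+\hat\Delta^k), & h^{k+1}&=h^k+\beta\hat\Delta^k.
\end{aligned} \tag{3}
$$

We put $\theta^{-1}:=\theta^0$ so that $\delta_0$ is defined. Any other value would serve equally well.

### B. The Aggregate Recursion

Let $e^k:=\sum_m e_m^k$. By (3), we have $h^k=\sum_m h_m^k$ for all $k$, and $h_m^k+\hat\Delta_m^k=\nabla f_m(\theta^k)+e_m^k-e_m^{k+1}$. Summing over the workers gives

$$
\theta^{k+1}-\theta^k=-\alpha g^k+\alpha e^{k+1}-\alpha e^k,\qquad k\ge1. \tag{4}
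$$

Each nonzero coordinate of $e_m^{k+1}$ is a coordinate of $\Delta_m^k$ satisfying (2), so $\|e_m^{k+1}\|\le\xi\delta_k/M$. Since also $e^1=0$,

$$
\|e^{k+1}\|\le\xi\delta_k,\qquad k\ge0. \tag{5}
$$

The analysis uses only these two properties of the algorithm.

## III. Convergence Analysis

We work under the following assumptions.

**Assumption 1.** The function $f$ has an $L$-Lipschitz gradient and attains its minimum at a point $\theta^*$.

**Assumption 2.** For some $\mu>0$ and all $x,y$, we have $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2$.

**Assumption 3.** The function $f$ is convex.

The first assumption of [1] includes $L$-smoothness and coercivity, so it implies ours. The other two are the same as in [1]. The Lyapunov function of [1] is

$$
\mathbb L^k:=F_k+\beta_1\delta_k^2+\beta_2\delta_{k-1}^2. \tag{6}
$$

Given positive constants $\beta_1,\beta_2,\sigma_0,\sigma_1,\sigma_2$, define

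$$
\eta:=\frac1{L+2\beta_1},\quad w_0:=\frac\eta2-\sigma_0,\quad w_1:=\beta_1-\beta_2-\sigma_1,\quad w_2:=\beta_2-\sigma_2. \tag{7}
$$

We call the constants *admissible* if $w_0\ge0$, $w_1>0$, $w_2>0$ and

$$
\frac{(\alpha-\eta)^2}{w_0}+\frac{\alpha^2\xi^2}{w_1}+\frac{\alpha^2\xi^2}{w_2}\le2\eta. \tag{8}
$$

The value $w_0=0$ is allowed only when $\alpha=\eta$, and the first fraction is then read as zero.

**Lemma 1.** *Under Assumption 1, admissible constants satisfy*

$$
\mathbb L^{k+1}\le\mathbb L^k-\sigma_0\|g^k\|^2-\sigma_1\delta_k^2-\sigma_2\delta_{k-1}^2,\qquad k\ge1. \tag{9}
$$

Appendix A contains the proof. For comparison, the hypothesis of all three theorems in [1] is that, for some $\rho,\rho_2>0$,

$$
\begin{aligned}
\gamma&:=\tfrac L2-\tfrac1{2\alpha}+\beta_1\ge0,\\
\sigma_0&:=\tfrac\alpha2-\gamma(1+\rho)\alpha^2>0,\\
\sigma_1&:=\beta_1-\beta_2-(1+\rho_2)\,\xi^2\big(\tfrac\alpha2+\gamma(1+\rho^{-1})\alpha^2\big)>0,\\
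\sigma_2&:=\beta_2-(1+\rho_2^{-1})\,\xi^2\big(\tfrac\alpha2+\gamma(1+\rho^{-1})\alpha^2\big)>0.
\end{aligned} \tag{10}
$$

A substitution, carried out in Appendix B, shows that this is a special case.

**Lemma 2.** *Constants satisfying (10) are admissible, with equality in (8).*

We can now state the main theorem, which is proved in Appendix C.

**Theorem 1 (strongly convex).** *Let Assumptions 1 and 2 hold. Let the constants satisfy (10) or, more generally, be admissible. Then*

$$
c:=\min\{2\mu\sigma_0,\ \sigma_1/\beta_1,\ \sigma_2/\beta_2\}
$$

*lies in $(0,1)$, and for every $k\ge1$,*

$$
\mathbb L^{k+1}\le(1-c)\,\mathbb L^k,\qquad f(\theta^{k+1})-f(\theta^*)\le(1-c)^k\,\mathbb L^1. \tag{11}
$$

Under (10), this is Theorem 1 of [1] with the same $c$. The bound after $k$ updates is written there as $F_k\le(1-c)^k\mathbb L^0$. Because $\theta^1$ is an arbitrary input, the count has to start from $\mathbb L^1$, as in (11). If $\theta^1=\theta^0-\alpha g^0$, our proof also covers $k=0$, with $e^0:=0$ and any $\theta^{-2}$, and gives the bound with that indexing too.

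The next two results contain Theorems 2 and 3 of [1]. They are proved in Appendix D.

**Theorem 2 (convex).** *Under Assumptions 1 and 3, with admissible constants, $f(\theta^k)-f(\theta^*)=o(1/k)$.*

**Theorem 3 (nonconvex).** *Under Assumption 1, with admissible constants, $\min_{1\le j\le k}\|\nabla f(\theta^j)\|^2=o(1/k)$.*

Condition (8) also shows exactly which algorithm parameters these theorems cover. The calculation is in Appendix E.

**Proposition 1 (choice of parameters).** *Admissible constants exist if and only if*

$$
\alpha(L+4\xi)<2. \tag{12}
$$

*In that case one may take $\beta_1=\xi$ and $\beta_2=\xi/2$.*

## IV. Numerical Examples

Both examples are exact calculations, and the proofs do not depend on them.

### A. Impact of Removing the Sign Condition

Let $L=1$, $\mu\le3/4$, $\alpha=1/4$ and $\xi=1/2$. Choose $(\beta_1,\beta_2)=(1/2,1/4)$ and $(\sigma_0,\sigma_1,\sigma_2)=(1/6,1/8,1/8)$. Then $\eta=1/2$, and (8) reads $\frac34+\frac18+\frac18\le1$. Theorem 1 gives $c=\mu/3$.

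Here $\gamma=-1$, so (10) excludes this choice. Every choice allowed by (10) has $\sigma_0\le\alpha/2$, and hence $c\le\mu/4$.

### B. Impact of a Larger Threshold

Let $d=1$, $f(\theta)=\theta^2/2$ and $\alpha=3/2$, so that (12) reads $\xi<1/12$. Fix any $\xi>1/12$, and take $M$ large enough that $\xi(1-1/M)\ge1/12$ and $\xi/M<5/6$. Let $\phi$ be a Lipschitz function with

$$
\phi(-3/2)=1/6,\qquad\phi(-1)=1/3,\qquad\phi(1)=-1/3.
$$

Split $f$ so that $f_1'(\theta)=\theta-\phi(\theta)$ and $f_m'=\phi/(M-1)$ for $m\ge2$. These local functions are smooth, and the theorems do not require them to be convex. Start from $\theta^0=1/2$, $\theta^1=-3/2$ and $h_m^1=0$, with $\beta=1$.

By induction, $\theta^k=(-1)^k$ for all $k\ge2$. Indeed, along this sequence $\delta_2=5/2$, and $\delta_k=2$ for all other $k\ge1$. Each worker $m\ge2$ has $\Delta_m^k=(-1)^{k+1}/(6(M-1))$, which satisfies (2), so it never transmits. Worker 1 has $\Delta_1^k=-5/3,\,3,\,-8/3,\,8/3,\dots$, which violates (2), so it always transmits. The update is therefore $\theta^{k+1}=\theta^k-\frac32f_1'(\theta^k)$, which maps $-3/2\mapsto1\mapsto-1\mapsto1$.

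Thus GD-SEC can fail to converge for every $\xi>1/12$, and no smaller constant can replace $4$ in (12).

## V. Conclusions

The linear convergence theorem for GD-SEC follows from comparing each update with a gradient step of size $1/(L+2\beta_1)$ and applying the Cauchy–Schwarz inequality once. This recovers every contraction factor in [1] and sometimes improves it. The same estimate gives $o(1/k)$ rates for convex and nonconvex objectives whenever $\alpha(L+4\xi)<2$.

## Appendix A: Proof of Lemma 1

Let $s:=\theta^{k+1}-\theta^k$. An $L$-Lipschitz gradient gives $F_{k+1}\le F_k+\langle g^k,s\rangle+\frac L2\|s\|^2$ [13, Lemma 1.2.3]. Add $\beta_1\|s\|^2+\beta_2\delta_k^2$ to both sides. Since $\frac L2+\beta_1=\frac1{2\eta}$, completing the square yields

$$
\mathbb L^{k+1}\le F_k+\beta_2\delta_k^2-\frac\eta2\|g^k\|^2+\frac1{2\eta}\|s+\eta g^k\|^2. \tag{13}
$$

By (4) and (5), and then by the Cauchy–Schwarz inequality and (8),

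$$
\begin{aligned}
\|s+\eta g^k\|^2&\le\big(|\alpha-\eta|\,\|g^k\|+\alpha\xi\delta_k+\alpha\xi\delta_{k-1}\big)^2\\
&\le2\eta\,\big(w_0\|g^k\|^2+w_1\delta_k^2+w_2\delta_{k-1}^2\big).
\end{aligned}
$$

Inserting this in (13) and using (7) gives (9). ∎

## Appendix B: Proof of Lemma 2

Conditions (10) imply $\beta_1>\beta_2>0$. Put $t:=2\alpha\gamma\ge0$ and $K:=1+t+t/\rho$. Then $\alpha=(1+t)\eta$ and $\sigma_0=\frac\eta2(1+t)(1-t-t\rho)$, so (7) becomes

$$
w_0=\frac{\eta t\rho K}2,\qquad w_1=(1+\rho_2)\frac{\xi^2\alpha K}2,\qquad w_2=(1+\rho_2^{-1})\frac{\xi^2\alpha K}2.
$$

These have the required signs, and $w_0=0$ only if $t=0$, that is, $\alpha=\eta$. The first fraction in (8) equals $2\eta(t/\rho)/K$. The other two sum to $2\alpha/K=2\eta(1+t)/K$. The total is $2\eta$. ∎

## Appendix C: Proof of Theorem 1

By Lemma 2, the constants are admissible in either case. Taking $x=\theta^k$ in Assumption 2 and minimizing both sides over $y$ gives $\|g^k\|^2\ge2\mu F_k$. Hence, by (9),

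$$
\mathbb L^k-\mathbb L^{k+1}\ge2\mu\sigma_0F_k+\sigma_1\delta_k^2+\sigma_2\delta_{k-1}^2\ge c\,\mathbb L^k.
$$

We have $0<c\le\sigma_2/\beta_2<1$ because $w_2>0$. Iterating and using $F_{k+1}\le\mathbb L^{k+1}$ proves (11). ∎

## Appendix D: Proofs of Theorems 2 and 3

A nonnegative, nonincreasing, summable sequence $(a_k)$ is $o(1/k)$, because $\frac k2a_k\le\sum_{j>k/2}a_j\to0$.

Since $\mathbb L^k\ge0$, summing (9) shows that $\sum_k\|g^k\|^2$ and $\sum_k\delta_k^2$ are finite. Theorem 3 follows on taking $a_k=\min_{1\le j\le k}\|g^j\|^2$.

Now let $f$ be convex, and put $z^k:=\theta^k-\theta^*-\alpha e^k$. Then (4) reads $z^{k+1}=z^k-\alpha g^k$. Convexity gives $\langle g^k,\theta^k-\theta^*\rangle\ge F_k$, so

$$
\begin{aligned}
\|z^{k+1}\|^2&=\|z^k\|^2-2\alpha\langle g^k,\theta^k-\theta^*\rangle+2\alpha^2\langle g^k,e^k\rangle+\alpha^2\|g^k\|^2\\
&\le\|z^k\|^2-2\alpha F_k+\alpha^2\|g^k+e^k\|^2.
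\end{aligned}
$$

The last term is summable, by (5) and the two finite sums above. Telescoping gives $\sum_kF_k<\infty$, and therefore $\sum_k\mathbb L^k<\infty$. By (9), $\mathbb L^k$ is nonincreasing, so $F_k\le\mathbb L^k=o(1/k)$. ∎

## Appendix E: Proof of Proposition 1

Admissibility requires $a:=\beta_1-\beta_2>0$ and $b:=\beta_2>0$. Fix such $a$ and $b$. The left side of (8) is nondecreasing in $\sigma_0$, strictly increasing in $\sigma_1$ and $\sigma_2$, and continuous at $\sigma_0=\sigma_1=\sigma_2=0$. Admissible positive $\sigma_i$ therefore exist exactly when (8) holds strictly at that point:

$$
\frac{2(\alpha-\eta)^2}{\eta}+\alpha^2\xi^2\Big(\frac1a+\frac1b\Big)<2\eta.
$$

Expand the square, divide by $2\alpha^2$ and use $1/\eta=L+2a+2b$. The inequality becomes

$$
L+\Big(2a+\frac{\xi^2}{2a}\Big)+\Big(2b+\frac{\xi^2}{2b}\Big)<\frac2\alpha.
$$

The minimum of the left side is $L+4\xi$, attained at $a=b=\xi/2$. ∎
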